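# The Price of Bounded Memory in Greedy Conjugate Directions

Claude

*Autonomous unpublished manuscript*

## *Abstract*

This paper determines how the convergence rate of a greedy algorithm depends on the number of vectors it saves. Suppose that the directions come from a dictionary with Kolmogorov widths $O(n^{-\alpha})$, that the solution lies in its symmetric convex hull, and that each greedy selection is accurate to a fixed factor $t<1$. Among all algorithms that form their search vectors and iterates from $m\le N$ saved vectors, the best worst-case error after $N$ steps is $m^{-\alpha}N^{-1/2}$, up to a power of $\log N$. The same order holds with exact selection for deterministic conjugate directions algorithms that save $m\ge2$ vectors including the latest step, and there the logarithm disappears when $m\ge\log 2N$. In infinite dimensions, the usual truncation to the last $m$ steps can fail to converge to the solution, for every $m\ge1$.

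## *Key words*

Generalized conjugate directions, greedy algorithms, matching pursuit, limited memory, lower bounds, Kolmogorov widths.

## Introduction

We ask how many vectors an iterative method must save in order to solve

$$\text{minimize } \|x-x^*\|$$

quickly, when its directions are drawn one at a time from a bounded set $D$, the dictionary, in a real Hilbert space. With the inner product $\langle u,v\rangle=u^THv$, this is the minimization of a quadratic with positive definite Hessian $H$.

Dennis and Turner (1986), following a suggestion of Huber, separated conjugate directions from Krylov subspaces. Their algorithm GCD accepts any direction not orthogonal to the gradient, and minimizes over that direction and all earlier steps. Their algorithm GCD($m$) keeps only the last $m$ steps. The general rate they prove for GCD($m$) is the one for $m=0$, and they call it pessimistic. For Krylov directions, Faber and Manteuffel (1984) determined when truncation loses nothing. For other directions one wants to know how much it must lose, however cleverly the saved vectors are chosen.

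We answer this for greedy directions, the choice made in projection pursuit (Huber, 1985). The two extremes are understood. Let $x^*$ lie in the closed symmetric convex hull of $D$.

- GCD(0) is the pure greedy algorithm. Jones (1987) proved its convergence, and Klusowski and Siegel (2023) showed that its worst-case exponent is $0.182\ldots$. Relaxation gives the error $O(N^{-1/2})$, still with one saved vector (Jones, 1992; Barron, 1993).
- GCD is the orthogonal greedy algorithm. Its error is also $O(N^{-1/2})$ (DeVore and Temlyakov, 1996), but it profits from compactness. Siegel and Xu (2022) proved the sharp rate $N^{-1/2-\alpha}$ when the hull has entropy numbers $O(n^{-1/2-\alpha})$, as happens for shallow neural networks.

The cost of saving every direction has prompted cheaper substitutes, such as those of Blumensath and Davies (2008) and Rebollo-Neira, Rozložník and Sasmal (2016). We know of no earlier lower bound for compact dictionaries that depends on the memory.

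We show that the gain from compactness is governed by the number of saved vectors: the factor $N^{-\alpha}$ becomes $m^{-\alpha}$. Theorem 1 gives an algorithm that attains this. Theorems 2 and 3, the main results, are lower bounds for selection accuracy $t<1$ that allow arbitrary step lengths, momentum and truncation rules. In particular, there is one problem on which GCD converges faster than every power of $N$, while no algorithm in our class with bounded memory can guarantee an exponent above $1/2$. Theorem 4 treats exact selection. Theorem 5 shows that GCD($m$) need not converge to $x^*$, although GCD(0) and GCD both do.

The lower bounds use the resisting oracles of Nemirovsky and Yudin (1983). Knyazev and Lashuk (2007) slowed conjugate gradients by making each new direction conjugate to all earlier ones, which takes a new dimension at every step. Compactness forbids that here, so we reuse the dimensions that the algorithm has forgotten. The closest work in spirit is that of Marsden, Sharan, Sidford and Valiant (2022), and especially the nested construction of Blanchard (2024). Those papers count bits of memory in convex optimization and feasibility problems, and we do not use their results.

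## The Greedy Conjugate Directions Algorithm

We write $r_k=x^*-x_k$ and $p_k=x_k-x_{k-1}$. The closed convex hull of $D\cup(-D)$ is $\operatorname{co}(D)$, and $\log$ has base 2. The Kolmogorov widths of $D$ are

$$\delta_n=\inf_{\dim V\le n}\ \sup_{d\in D}\operatorname{dist}(d,V),\qquad n\ge0 .$$

Fix $t\in(0,1]$. As in the weak greedy algorithms of Temlyakov (2000), a direction $d\in D$ is *admissible* for a vector $z$ if

$$|\langle z,d\rangle|\ge t\sup_{g\in D}|\langle z,g\rangle| .$$

Exact selection is the case $t=1$. The class we study is the following.

*The $m$-Vector Algorithm*

> $S_0=\{0\}$, $x_0=0$.
>
> for $k=1,2,\dots$ do
>
> &emsp;choose a search vector $z_k\in sp\{x^*\}+S_{k-1}$
>
> &emsp;receive a direction $d_k$ admissible for $z_k$
>
> &emsp;choose a subspace $S_k\subset S_{k-1}+sp\{d_k\}$ with $\dim S_k\le m$
>
> &emsp;choose $x_k\in S_k$
>
> end do

The choices may use the whole history, knowledge of $D$, random numbers and unlimited computation. The only restriction is on the vectors that enter $z_k$ and $x_k$. In particular, an old direction regenerated from a stored index counts as a saved vector. The algorithm does not control which admissible direction it receives, so a guarantee must hold for all of them.

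| Algorithm | $z_k$ | $S_k$ is spanned by | Vectors |
|---|---|---|---|
| Pure greedy, GCD(0) | $r_{k-1}$ | $x_k$ | 1 |
| Relaxed greedy, Frank–Wolfe | $r_{k-1}$ | $x_k$ | 1 |
| Greedy with extrapolation | $r_{k-1}-\beta_kp_{k-1}$ | $x_k,p_k$ | 2 |
| GCD($s$) | $r_{k-1}$ | $x_k,p_{k-s+1},\dots,p_k$ | $s+1$ |
| Orthogonal greedy, GCD | $r_{k-1}$ | $p_1,\dots,p_k$ | $k$ |

For the upper bound, we periodically replace the saved steps by their sum.

*Relaxed Generalized Conjugate Directions Algorithm, RGCD($m$)*

> $S_0=\{0\}$, $x_0=0$, $k=1$.
>
> while $r_{k-1}\ne0$ do
>
> &emsp;receive $d_k$ admissible for $r_{k-1}$
>
> &emsp;$x_k=\operatorname{argmin}\{\|x-x^*\|:\ x\in S_{k-1}+sp\{d_k\}\}$
>
> &emsp;if $m$ divides $k$ then $S_k=sp\{x_k\}$, else $S_k=S_{k-1}+sp\{p_k\}$
>
> &emsp;$k=k+1$
>
> end do

RGCD(1) is the free relaxation algorithm of Temlyakov (2008), and the first $m$ steps of RGCD($m$) are those of GCD. Define

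$$\Gamma_m=\sup_{g_1,\dots,g_m\in D}\det\big(\langle g_i,g_j\rangle\big)^{1/(2m)} ,$$

and let $\varepsilon_m$ be the infimum of the radii for which $2^m$ balls cover $\operatorname{co}(D)$. The next theorem adapts the analysis of Siegel and Xu. Part (ii) is an estimate of the kind given by DeVore, Petrova and Wojtaszczyk (2013), and part (iii) is due to Li and Siegel (2024).

*Theorem 1:* Let $0<t\le1$, $x^*\in\operatorname{co}(D)$ and $N\ge m$.

(i) Unless it has already found $x^*$, RGCD($m$) satisfies $\|r_N\|\le\sqrt2\,t^{-1}\Gamma_mN^{-1/2}$.

(ii) $\Gamma_m\le\sqrt6\,\big(\prod_{i=1}^m\delta_{\lfloor i/2\rfloor}\big)^{1/m}$. In particular, if $\delta_n\le(n+1)^{-\alpha}$ for all $n$, then $\Gamma_m\le6^{\alpha+1/2}m^{-\alpha}$.

(iii) $\Gamma_m\le5\sqrt m\,\varepsilon_m$.

*Proof:*

We have $r_{k-1}\perp S_{k-1}$ and $x_{k-1}\in S_{k-1}$, so

$$\|r_{k-1}\|^2=\langle r_{k-1},x^*\rangle\le t^{-1}|\langle r_{k-1},d_k\rangle| .$$

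Thus the component $\hat d_k$ of $d_k$ orthogonal to $S_{k-1}$ is nonzero, $p_k$ is a nonzero multiple of it, and

$$\|r_k\|^2\le\|r_{k-1}\|^2-t^2\|r_{k-1}\|^4/\|\hat d_k\|^2 .$$

Hence $\|r_k\|^{-2}\ge\|r_{k-1}\|^{-2}+t^2\|\hat d_k\|^{-2}$.

Within a cycle of $m$ steps, $S_{k-1}$ contains the earlier directions of that cycle. The product of the $\|\hat d_k\|$ over the cycle is therefore at most $\Gamma_m^m$. By the inequality of the means, the sum of the $\|\hat d_k\|^{-2}$ is at least $m\Gamma_m^{-2}$. Summing over $\lfloor N/m\rfloor\ge N/(2m)$ cycles gives (i).

Let $\lambda_1\ge\dots\ge\lambda_m$ be the eigenvalues of the Gram matrix $G$ of $g_1,\dots,g_m$. Then

$$\sum_{i>n}\lambda_i=\min_{\dim V\le n}\sum_j\operatorname{dist}(g_j,V)^2\le m\delta_n^2 ,$$

so $\lambda_i\le2m\,\delta_{\lfloor i/2\rfloor}^2/i$. Multiplying these and using $m!\ge(m/3)^m$ gives (ii).

The polytope with vertices $\pm g_j$ has $m$-dimensional volume $2^m\sqrt{\det G}/m!$. For $\varepsilon>\varepsilon_m$ it is covered by $2^m$ balls, each of volume at most $(5\varepsilon/\sqrt m)^m$. With $m!\le m^m$, this gives (iii). •

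## The Lower Bound for Bounded Memory

We now state the two main results. In both, the problem is fixed before the algorithm is chosen. Only the choice among admissible directions responds to what the algorithm does.

*Theorem 2:* For each $t\in(0,1)$ there are a compact dictionary $D$, a solution $x^*\in D$ and constants $c,C>0$ with the following properties.

(i) Every run of GCD with admissible directions satisfies $\|r_N\|\le C\exp(-cN^{1/4})$.

(ii) For every $m$, every $m$-vector algorithm has a run with admissible directions in which

$$\|r_N\|\ge c(m,\epsilon,t)\,N^{-1/2-\epsilon}\quad\text{for all } N\ge1,\ \epsilon>0,$$

where $c(m,\epsilon,t)>0$.

*Theorem 3:* For each $t\in(0,1)$ and $\alpha>0$ there are constants $c,C>0$ with the following property. For all $m,N\ge1$ there are a dictionary $D$ with $\delta_n\le(n+1)^{-\alpha}$ for all $n$, and a solution $x^*\in D$, such that every $m$-vector algorithm has a run with admissible directions in which

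$$\|r_N\|\ge\frac{c}{(\log 2N)^{C}}\ m^{-\alpha}N^{-1/2}.$$

Both come from one construction. The space is a sum of levels of decreasing scale, which behave like the digits of a counter. Each newly revealed direction at level $l$ carries an impurity at level $l-1$. Until that impurity has been removed, one coordinate at a time, nothing more need be revealed at level $l$. The next impurity is then placed in the same space, orthogonal to everything the algorithm has saved. Thus the dimensions of the levels add, while their running times multiply.

Put $\eta=(1-t)/5$. For $l\ge1$, take integers $R_l\ge2$ and nondecreasing positive integers $m_l$, and define

$$P_l=R_1\cdots R_l,\qquad n_l=\left\lceil\frac{8m_lR_l^2}{\eta^4}\right\rceil,\qquad \nu_l=\frac{\eta}{\sqrt{2R_l}},\qquad \sigma_{l+1}=\nu_l\sigma_l ,$$

with $P_0=\sigma_1=1$. Our Hilbert space is the orthogonal sum of the spaces $V_l=\mathbb R^{n_l}$, and $z^l$ is the component of $z$ in $V_l$. Set

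$$\mu(z)=\sup_l\ \sigma_l\max\{\|z^l\|_\infty,\ \nu_l\|z^l\|\},\qquad D=\{d:\ |\langle z,d\rangle|\le\mu(z)\text{ for all }z\}.$$

If $z$ is the part of some $d\in D$ in levels $l$ and above, then $\|z\|^2=\langle z,d\rangle\le\sigma_l\|z\|$. Hence $D$ is compact, and

$$\delta_n\le\sigma_l\quad\text{for } n\ge n_1+\dots+n_{l-1}. \tag{1}$$

A *frame* at level $l$ is an orthonormal basis $v_{l,1},\dots,v_{l,n_l}$ of $V_l$ obtained by reordering the standard basis and applying an orthogonal matrix $Q$ with $\|Q-I\|\le\eta\nu_l$. Given a frame at each level, write $z_{l,i}=\langle z,v_{l,i}\rangle$. Define $\mu'$ like $\mu$, with $\max_i|z_{l,i}|$ in place of $\|z^l\|_\infty$. These two maxima differ by at most $\eta\nu_l\|z^l\|$, so

$$\mu'\le(1+\eta)\mu,\qquad\mu\le(1+\eta)\mu'. \tag{2}$$

Given also digits $j_l\in\{1,\dots,R_l\}$, put

$$y_l=\frac1{2R_l}\sum_{i=1}^{2R_l}v_{l,i},\qquad g_l=\sigma_lv_{l,j_l}+\eta\sigma_{l-1}y_{l-1}\quad(l\ge2).$$

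Initially all frames are the standard bases and all digits are 1. With these initial values we define, once and for all,

$$x^*=\sum_{l\ge2}2^{-l}g_l .$$

Since initially $|\langle z,g_l\rangle|\le(1+\eta)\mu(z)$, we have $x^*\in D$.

*Lemma:* Suppose $m<m_s$. Every $m$-vector algorithm has a run with admissible directions in which

$$\|r_k\|\ge\tfrac13(\eta/3)^LP_L^{-1/2}\quad\text{whenever } L\ge s\text{ and }1\le k<R_s\cdots R_L .$$

*Proof:*

*New frames.* We first show that if $Z\subset V_l$ has dimension at most $m_l$, then some frame has its first $2R_l$ vectors orthogonal to $Z$.

Let $\Pi$ be the orthogonal projector onto $Z$. The numbers $\|\Pi e_i\|^2$, taken over the standard basis, sum to at most $m_l$. The smallest $2R_l$ of them therefore sum to at most $2R_lm_l/n_l\le\eta^2\nu_l^2/2$. Let $E$ be the span of the corresponding $e_i$.

The space $E'=(I-\Pi)E$ is orthogonal to $Z$ and has the same dimension as $E$. The largest principal angle $\theta$ between them satisfies $\sin\theta\le\eta\nu_l/\sqrt2$. Rotating each principal vector of $E$ into its partner gives an orthogonal $Q$ with $QE=E'$ and

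$$\|Q-I\|=2\sin(\theta/2)\le\sqrt2\sin\theta\le\eta\nu_l ,$$

as required.

*The counter.* Write $u_l(z)=z_{l,2R_l}$. Consider these linear conditions on $z$, relative to the current frames and digits:

(a) $z_{l,i}=u_l(z)$ for $l\ge s$ and $j_l<i\le2R_l$;

(b) $\sigma_l\big(z_{l,j_l}-u_l(z)\big)=\eta\sigma_{l-1}u_{l-1}(z)$ for $l>s$;

(c) $z_{s,j_s}=u_s(z)$.

Every current $g_l$ satisfies (a) and (b). Indeed, the only instance of (b) that does not read $0=0$ is the identity $\sigma_l^2=\eta^2\sigma_{l-1}^2/(2R_{l-1})$. So $x^*$ satisfies (a) and (b) initially. We shall keep (a) and (b) true on $W_k=sp\{x^*\}+S_k$.

At the start of step $k$ we advance the counter. Let $b$ be the least level $b\ge s$ with $j_b<R_b$, and increase $j_b$ by one. For $s\le l<b$, reset $j_l=1$ and choose a new frame whose first $2R_l$ vectors are orthogonal to $W_{k-1}$. This is possible because the projection of $W_{k-1}$ onto $V_l$ has dimension at most $m+1\le m_l$.

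After the advance, every $z\in W_{k-1}$ satisfies (a), (b) and (c). At levels $s\le l<b$, all the coordinates involved vanish. At level $b$, the old condition (a) gives $z_{b,j_b}=u_b(z)$ for the new digit. This is (c) if $b=s$, and it is (b) if $b>s$, because then $u_{b-1}(z)=0$. The conditions at higher levels are unchanged.

Let $\ell$ be the highest level whose digit has been increased so far. The frames at levels $\ell$ and above are still standard. We shall also keep the following true for $x\in S_k$:

(d) $u_\ell(x)=0$, and $x^l=0$ for $l>\ell$.

An advance preserves (d), whether or not it increases $\ell$.

*The direction.* Call the following vectors *candidates*:

1. $\sigma_lv_{l,i}$, where either $l<s$, or else $s\le l\le\ell$ and $i\notin\{j_l,\dots,2R_l\}$;
2. $\sigma_sv_{s,j_s}$, and $g_l$ for $s<l\le\ell$;
3. $\sigma_l\nu_lw$, where $l\le\ell$ and $w$ is a unit vector in $sp\{v_{l,i}:i>2R_l\}$.

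Every candidate $g$ satisfies (a), (b) and (d). Also $|\langle z,g\rangle|\le(1+\eta)\mu'(z)$ for all $z$, so $g/(1+\eta)^2\in D$ by (2).

Let the search vector be $z=\tau x^*+x$, with $x\in S_{k-1}$. We claim that some candidate satisfies

$$|\langle z,g\rangle|\ge(1-2\eta)\mu'(z). \tag{3}$$

We may assume $z\ne0$. The definition of $x^*$ gives

$$u_\ell(x^*)=2^{-\ell-1}\eta\sigma_\ell/(2R_\ell), \tag{4}$$

and $u_\ell(z)=\tau u_\ell(x^*)$ by (d). For $l>\ell$ we have $\|z^l\|\le|\tau|2^{1-l}\sigma_l$, and hence

$$\sigma_l\|z^l\|\le|\tau|2^{-\ell}\sigma_{\ell+1}^2=2\eta\sigma_\ell|u_\ell(z)|\le2\eta\mu'(z).$$

So $\mu'(z)$ is attained at a level $l\le\ell$.

Suppose first that $\mu'(z)=\sigma_l\nu_l\|z^l\|$. The first $2R_l$ coordinates contribute at most $\nu_l\sqrt{2R_l}\,\mu'(z)=\eta\mu'(z)$ to this value. By the triangle inequality, a candidate of the third kind satisfies (3).

Suppose instead that $\mu'(z)=\sigma_l|z_{l,i}|$. If $\sigma_lv_{l,i}$ is a candidate of the first kind, it satisfies (3). Otherwise $l\ge s$ and $j_l\le i\le2R_l$. If $l=s$, then (a) and (c) show that $\sigma_sv_{s,j_s}$ attains $\mu'(z)$. If $l>s$, then (a) and (b) give $\sigma_l|z_{l,j_l}|\ge(1-\eta)\mu'(z)$, and so $g_l$ satisfies (3). This proves the claim.

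We supply $d_k=g/(1+\eta)^2$. By (2) and (3),

$$|\langle z,d_k\rangle|\ge\frac{1-2\eta}{(1+\eta)^3}\,\mu(z)\ge(1-5\eta)\mu(z)\ge t\sup_{d\in D}|\langle z,d\rangle| ,$$

so $d_k$ is admissible. Since $S_k\subset S_{k-1}+sp\{d_k\}$, conditions (a) and (b) hold on $W_k$, and (d) holds on $S_k$. This completes the induction.

*The error.* By (a) and (d), the coordinates of $x_k$ at level $\ell$ with $R_\ell<i\le2R_\ell$ vanish. Those of $x^*$ are given by (4). Therefore

$$\|r_k\|\ge\sqrt{R_\ell}\,u_\ell(x^*)=2^{-\ell-3/2}\sigma_{\ell+1}\ge\tfrac13(\eta/3)^\ell P_\ell^{-1/2}.$$

If $k<R_s\cdots R_L$, the counter has not carried beyond level $L$, so $\ell\le L$. The last expression decreases with $\ell$, and the lemma follows. •

*Proof of Theorem 2:*

Take $R_l=m_l=l+1$. Then $n_1+\dots+n_l=O(l^4)$ and $\sigma_l\le2^{1-l}$, so (1) gives $\delta_n\le C'\exp(-c'n^{1/4})$. Theorem 1 with $m=N$ now gives (i).

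For (ii), apply the lemma with $s=m$. Given $N$, let $L\ge m$ be least with $R_m\cdots R_L>N$. Then $L!\le m!\,N$ and $P_L=(L+1)!$, so

$$\|r_N\|\ge\tfrac13\Big[(\eta/3)^L(L+1)^{-1/2}(L!)^{\epsilon}\Big](m!\,N)^{-1/2-\epsilon}.$$

The bracket is positive and tends to infinity with $L$, so it has a positive lower bound. •

*Proof of Theorem 3:*

Take $m_l=m+1$ and $s=1$. Let $a=\lfloor\log2N\rfloor$ and $a_0=0$, and define

$$a_l=\min\{a,\ a_{l-1}+1+\lfloor a_{l-1}/(4\alpha)\rfloor\}$$

up to the first index $L$ with $a_L=a$. Put $R_l=2^{a_l-a_{l-1}}$ for $l\le L$, and $R_l=2$ afterwards. Then $N<P_L\le2N$.

We have $a_1=1$, and $a_l\ge(1+\frac1{4\alpha})a_{l-1}$ for $l<L$. Hence $L\le2+\log a/\log(1+\frac1{4\alpha})$, and the lemma gives

$$\|r_N\|\ge c'(\log2N)^{-C}N^{-1/2}.$$

For $i\le l$ we have $R_i\le2P_{l-1}^{1/(4\alpha)}$, so $n_1+\dots+n_l\le C_1\,l\,m\,P_{l-1}^{1/(2\alpha)}$. Also $\sigma_l\le2^{1-l}P_{l-1}^{-1/2}$. If $n_1+\dots+n_{l-1}\le n<n_1+\dots+n_l$, then (1) gives

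$$(n+1)^\alpha\delta_n\le(C_1lm)^\alpha2^{1-l}\le C_2m^\alpha ,$$

where $C_2$ depends only on $\alpha$ and $t$. Dividing $D$ and $x^*$ by $C_2m^\alpha$ finishes the proof. •

The effect already occurs in low dimensions. Take $m_l=m+1$ and a constant $R_l\ge(3/\eta)^{1/\epsilon}$. The first $N$ steps then involve only $x^*$ and $O(\log N)$ levels. Restricting $D$ to their span gives a problem of dimension $O(m\log N)$, which GCD solves exactly in that many steps. On the same problem, every $m$-vector algorithm can be held to an error of at least $cN^{-1/2-\epsilon}$ after $N$ steps. The constants depend only on $\epsilon$ and $t$.

Theorem 3 also has a version under the entropy hypothesis of Siegel and Xu, for algorithms whose choices are determined by $x^*$ and the directions received. Replace $D$ by $\{x^*,d_1,\dots,d_N\}$, for which the same run is admissible. Let $T$ map the basis of $\ell_1^{N+1}$ to these vectors.

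Carl and Pajor (1988) proved that every operator $T'$ from $\ell_1^{N+1}$ to a Hilbert space has Gelfand numbers $c_n(T')\le C\|T'\|\sqrt{(\log 2N)/n}$. Subtracting from $T$ a best approximation of rank $n$ gives $c_{2n}(T)\le C\delta_n\sqrt{(\log 2N)/n}$. The inequality $\sup_n n^p\varepsilon_n\le C_p\sup_n n^pc_n(T)$ of Carl (1981), valid for $p>0$, then yields

$$\varepsilon_n\le C_\alpha\sqrt{\log 2N}\ n^{-1/2-\alpha}.$$

After rescaling, the lower bound matches parts (i) and (iii) of Theorem 1 up to a power of $\log 2N$.

## Conjugate Directions with Exact Selection

The preceding proof uses the slack $1-t$. For algorithms that minimize at every step and save that step, no slack is needed.

A *conjugate directions algorithm with memory $m$* starts with $x_0=0$ and $U_0=\{0\}$. At step $k$ it receives $d_k$ admissible for $r_{k-1}$, and takes $x_k$ to minimize $\|x-x^*\|$ on $x_{k-1}+U_{k-1}+sp\{d_k\}$. It then saves a subspace satisfying

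$$p_k\in U_k\subset U_{k-1}+sp\{d_k\},\qquad\dim U_k\le m ,$$

determined from $x^*,d_1,\dots,d_k$ by any fixed rule. GCD($m$) is the rule that saves the last $m$ steps.

In the next theorem the dictionary depends on the rule. The proof reuses directions within each dyadic scale, in the spirit of Assouad (1983).

*Theorem 4:* For each $\alpha>0$ there is $c>0$ with the following property. For every conjugate directions algorithm with memory $m\ge1$ and every $N\ge1$, there are a finite dictionary $D\subset\ell_2$ with $\delta_n\le(n+1)^{-\alpha}$ for all $n$, and a solution $x^*\in D$, such that the first $N$ exact greedy selections are unique and

$$\|r_N\|\ge c\,(m+\log2N)^{-\alpha}N^{-1/2}.$$

*Proof:*

Let $M=2^L$ with $2N\le M<4N$. The orthonormal Haar basis of $\mathbb R^M$ consists of the constant vector $h_0$ and one vector $h_I$ for each dyadic interval $I$ of length $2^l$, $1\le l\le L$. The vector $h_I$ equals $2^{-l/2}$ on the first half of $I$, equals $-2^{-l/2}$ on the second half, and vanishes elsewhere.

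Take mutually orthogonal spaces $V_0=sp\{v_0\},V_1,\dots,V_L$, with $\|v_0\|=1$ and $\dim V_l=m+200\,l^4\log2M$ for $l\ge1$. During the run we define a linear map $T$ by $Th_0=v_0$ and $Th_I=v_I$.

If $I$ has length $2^l$ and begins at $k$, then $v_I$ is chosen at the start of step $k$. It is a unit vector of $V_l$, orthogonal to $U_{k-1}$, with

$$|\langle v_I,v_J\rangle|\le1/(10\,l^2)\quad\text{for all earlier } J\text{ of the same length.} \tag{5}$$

Such a vector exists. A random unit vector in dimension $b$ has absolute inner product greater than $\nu$ with a given vector of norm at most one with probability at most $2\exp(-b\nu^2/2)$ (Ball, 1997). Here $b\ge200\,l^4\log2M$, so each of fewer than $M$ conditions fails with probability at most $1/M$.

Let $e_k$ be the $k$th coordinate vector of $\mathbb R^M$, and let $\mathbf 1_k=e_k+\dots+e_M$. Put $w_0=0$ and

$$w_k=Te_k,\qquad d_k=w_k-\tfrac12w_{k-1},\qquad x^*=\frac{T\mathbf 1_1}{2M}=\frac{v_0}{2\sqrt M},\qquad D=\{x^*,d_1,\dots,d_N\}.$$

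The map $T$ is isometric on the span of $h_0$ and the $h_I$ with $k\in I$. This span contains $e_k$, $\mathbf 1_k$ and $\mathbf 1_{k+1}$.

Supply $d_k$ at step $k$. We show by induction that

- $p_k=w_k/(2M)$ and $r_k=T\mathbf 1_{k+1}/(2M)$;
- each $u\in U_k$ equals $T\xi$ for some $\xi$ supported in $\{1,\dots,k\}$ such that $\langle u,v_I\rangle=\langle\xi,h_I\rangle$ for all $I$ containing $k$.

Let $u=T\xi\in U_{k-1}$ be so represented. The identity $\langle u,v_I\rangle=\langle\xi,h_I\rangle$ holds for every $I$ containing $k$: either $I$ also contains $k-1$, or $I$ begins at $k$ and both sides vanish.Expanding $w_k$ now gives $\langle u,w_k\rangle=\langle\xi,e_k\rangle=0$. Thus $w_k$ is a unit vector orthogonal to $U_{k-1}$. Since $w_{k-1}\in U_{k-1}$, we have $U_{k-1}+sp\{d_k\}=U_{k-1}+sp\{w_k\}$. Since $r_{k-1}\perp U_{k-1}$, it follows that

$$p_k=\langle r_{k-1},w_k\rangle w_k=w_k/(2M).$$

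The second assertion holds for $w_k$ with $\xi=e_k$, and hence on $U_k$ by linearity.

Next we check that these directions are the greedy ones. For $I$ of length $2^l$ we have $|\langle\mathbf 1_k,h_I\rangle|\le2^{l/2-1}$. So (5) gives, for $j,k\le N$,

$$|\langle T\mathbf 1_k,w_j\rangle-\langle\mathbf 1_k,e_j\rangle|\le\sum_{l\ge1}\frac1{20\,l^2}<\frac1{12}.$$

Hence $\langle T\mathbf 1_k,d_j\rangle$ is within $1/8$ of $0$, $1$ or $1/2$, according as $j<k$, $j=k$ or $j>k$. Also $0\le\langle T\mathbf 1_k,x^*\rangle\le1/2$. Thus $d_k$ is the unique maximizer at step $k$, and

$$\|r_N\|=\sqrt{M-N}/(2M)\ge(32N)^{-1/2}.$$

Every element of $D$ has norm at most $3/2$ and lies within $\frac32\,2^{-l/2}$ of $V_0+\dots+V_l$. This space has dimension $O((l+1)^5(m+\log2N))$. Therefore $(n+1)^\alpha\delta_n\le C_\alpha(m+\log2N)^\alpha$ for all $n$. This factor is known in advance, so we may carry out the construction with $x^*$ and the $d_k$ divided by it. •

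For $m\ge2$, modify RGCD($m-1$) so that it saves $p_k$ as well as $x_k$ at the end of each cycle. The result is a conjugate directions algorithm with memory $m$, and the proof of Theorem 1 applies to it unchanged. So for $\max(2,\log2N)\le m\le N$, the optimal worst-case error in this class with exact selection is $m^{-\alpha}N^{-1/2}$, up to constants depending only on $\alpha$.

## The Truncated Algorithm GCD($m$)

RGCD($m$) merges old steps into the iterate and continues to minimize along it. GCD($m$) drops them. Without a uniform bound on the angle between direction and gradient, this difference can decide convergence.

*Theorem 5:* For every $m\ge1$ there are a dictionary of unit vectors in $\ell_2$, and a solution that is the average of two of them, such that GCD($m$) with exact selection makes a unique choice at every step and $\inf_k\|r_k\|>0$.

*Proof:*

Put $A=6(m+1)^3$. For $i,j\ge1$, let $\rho_{ij}=1$ if $|i-j|\le m+1$, and $\rho_{ij}=4ij/(i+j)^2$ otherwise. We first show that

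$$G_{ij}=\frac A{\max(i,j)}+\rho_{ij}$$

is a Gram matrix. Write $\rho_{ij}=4ij/(i+j)^2+\chi_{ij}$. The first term is positive semidefinite, since it equals $\int_0^\infty4ij\exp(-(i+j)u)\,u\,du$. The matrix $\chi$ has at most $2m+2$ nonzero entries in each row, and

$$0\le\chi_{ij}\le(m+1)^2/(4ij). \tag{6}$$

Let $(\xi_i)$ be finitely supported, with partial sums $s_k$. Using $\xi_k^2\le2s_k^2+2s_{k-1}^2$, we obtain

$$\Big|\sum_{i,j}\chi_{ij}\xi_i\xi_j\Big|\le\frac{(m+1)^3}2\sum_k\frac{\xi_k^2}{k^2}\le3(m+1)^3\sum_k\frac{s_k^2}{k(k+1)}=\frac A2\sum_{i,j}\frac{\xi_i\xi_j}{\max(i,j)} .$$

So there are vectors $w_1,w_2,\dots$ with Gram matrix $G$. We shall have $x^*=w_1$ and $r_k=w_{k+1}$.

Put $p_k=w_k-w_{k+1}$, and let $[\,\cdot\,]$ be 1 or 0 according as the enclosed statement is true or false. Then

$$\langle w_i,p_k\rangle=\frac{A\,[i\le k]}{k(k+1)}+\rho_{ik}-\rho_{i,k+1}. \tag{7}$$

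In particular, $w_{k+1}\perp p_j$ for $\max(1,k-m)\le j\le k$. It follows that $p_k\perp p_{k-1}$ and $\|p_k\|^2=A/(k(k+1))$.

Put $y_0=0$ and $y_k=p_k/\|p_k\|^2$. Then $\|y_k-y_{k-1}\|^2=2k^2/A$, so

$$d_k=\frac{\sqrt{A/2}}k\,(y_k-y_{k-1})$$

is a unit vector. With $\psi_i(k)=k\rho_{ik}$ and $\psi_i(0)=0$, equation (7) gives

$$\langle w_i,d_k\rangle=\sqrt{A/2}\left(\frac{[i=k]}i-\frac{\psi_i(k+1)-2\psi_i(k)+\psi_i(k-1)}A\right).$$

The second derivative of $4iu^2/(i+u)^2$ is at most $8/i$ in absolute value for $u\ge0$. Together with (6), this bounds the absolute value of the second difference of $\psi_i$ by

$$\frac{8+(m+1)^2/2}{i}\le\frac A{4i}.$$

Thus, in units of $\sqrt{A/2}/i$, the number $|\langle w_i,d_k\rangle|$ is at least $3/4$ for $k=i$ and at most $1/4$ for $k\ne i$.

Take a unit vector $v$ orthogonal to all the $w_i$. Adjoin to the $d_k$ the two vectors

$$d_\pm=\frac{w_1}{4\sqrt{2A}}\pm\lambda v,$$

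with $\lambda$ chosen to give them norm one. This is possible because $\|w_1\|^2=A+1$. Since $0\le G_{i1}\le2A/i$, their inner products with $w_i$ lie between $0$ and $1/2$ in the same units.

If $r_{k-1}=w_k$, the unique greedy direction is therefore $d_k$. Together with the preceding $m$ steps, it spans the same space as $p_k$ and those steps. The vector $w_{k+1}=w_k-p_k$ is orthogonal to that space, so $r_k=w_{k+1}$. By induction,

$$\|r_k\|^2=1+A/(k+1)>1\quad\text{for all } k .$$

Finally, $x^*$ is a positive multiple of $(d_++d_-)/2$, and scaling $x^*$ scales the whole run. •

We leave two questions open. One is whether the logarithmic factor in Theorem 3 is necessary. The other is whether that theorem extends to $t=1$ for algorithms outside the class of Theorem 4. Our lower bounds concern constructed dictionaries, so they also do not exclude better behavior on a particular one.
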